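\documentclass[12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\ph}{\widehat{p}}
\newcommand{\eps}{\epsilon}
\newcommand{\task}[1]{\textnormal{\textsf{#1}}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\odds}{odds}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\lab}{lab}

\begin{document}
\title{Sampling from a black-box regressor\\ without error accumulation}
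\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conditional distribution on $k=2^d$ labels is often learned by predicting the label one bit at a time. The errors of these predictions add up: an average error of $\eps$ can move the resulting distribution by $d\eps$ in total variation. We show that this accumulation can be avoided, with no assumptions on the distribution or on the regression method. We construct a randomized reduction to $[0,1]$-valued regression in which training on an example, drawing a sample, and evaluating a probability each take $O(\log k)$ time, and in which the total variation error is at most a universal constant times the regressor's average error. Langford (COLT 2010) asked for such a constant in the much weaker sense of squared error at the observed label. In total variation, to our knowledge, no constant bound was known at any computational cost. We also prove that $\Omega(\log k)$ calls to the regressor are necessary, and that no reduction, however slow, achieves a constant unless its training examples depend on previously fitted predictions.
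\end{abstract}

\section{Introduction}

Suppose that we want to learn the distribution of a label $Y\in\{0,1\}^d$ given features $X$, and that our only tool is a regression method for responses in $[0,1]$. The number of labels, $k=2^d$, may be far too large to enumerate. The usual solution is the chain rule:
\[
 \underbrace{\PP\{Y=y\mid X\}}_{\textnormal{one problem with $k$ outcomes}}
 \ =\ \prod_{i=1}^d\ \underbrace{\PP\{Y_i=y_i\mid X,\,Y_1=y_1,\dots,Y_{i-1}=y_{i-1}\}}_{\textnormal{a binary regression problem}}.
\]
Once the factors have been fitted, $d$ calls to the regressor suffice to draw a label or to evaluate its probability. Hierarchical language models \citep{MB05}, conditional probability trees \citep{BLLSS09}, and probabilistic classifier chains \citep{DCH10} all work in this way.

The price of this speed is that every factor can contribute its own error. If each bit is mispredicted with probability $\eps$, then about a fraction $d\eps$ of the generated labels are wrong, so a regressor with average error $1/d$ may already give a poor model. Output codes are more robust when we only need the probability of one label up to a small additive error, but the classical construction takes time linear in $k$ \citep{LB05}. \citet{Lan10} posed the problem of obtaining that robustness in time $O(\log k)$. Even a positive answer would leave the generative question unresolved, because additive accuracy says very little when all probabilities are small. Two uniform distributions on large disjoint sets nearly agree at every label, although they never produce the same sample.

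This paper asks whether error must accumulate when the goal is the whole distribution, measured in total variation. We show that it need not. There is a reduction that runs in time $O(\log k)$, supports both sampling and evaluation, and loses only a constant factor relative to the average error of an arbitrary regressor. We then prove two lower bounds, which show that its number of calls is of optimal order and that its use of several training stages cannot be avoided.

\section{Background and framework}\label{sec:framework}

Let $d\geq2$ and $k=2^d$, and identify $\Y=\{0,1\}^d$ with $\{0,\dots,k-1\}$. (Other values of $k$ are handled by adding labels of probability zero.) A reduction poses a family of regression problems, indexed by a finite set $\V$ of {\em nodes}. The node is supplied to the regression method as an extra feature, so the fitted regressor is a function $B(x,v)\in[0,1]$. We assume nothing about how it was obtained.

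On an input with features $x$, our procedures consult only $B(x,\cdot)$, and our guarantees hold separately for every $x$. We therefore fix $x$ and drop it from the notation. From now on, $p$ is an arbitrary distribution on $\Y$ and $B$ is an arbitrary function from $\V$ to $[0,1]$. Averaging over $X$ gives the corresponding statements for a joint distribution of features and labels.

\subsection{Black-box reductions}

The next definition follows \citet{Lan10}, with a sampler added and with the order of training made explicit.

\begin{definition}[Black-box reduction]\label{def:reduction}
A {\em reduction with $S$ stages} consists of a partition $\V=\V_1\cup\dots\cup\V_S$, a training map, and a sampler or an evaluator (or both). Each is a randomized procedure that may query $B$.
\begin{enumerate}
\item The {\em training map} takes a label $y$ and returns a node $V\in\V$ and a response $R\in[0,1]$. For each $y$ and $s$, the law of $(V,R)$ restricted to the event $V\in\V_s$ depends on $B$ only through its values on $\V_1\cup\dots\cup\V_{s-1}$.
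\item The {\em sampler} returns a label. We write $q_B$ for the distribution of this label.
\item The {\em evaluator} takes a label $y$ and returns a number $\ph_B(y)\in[0,1]$.
\end{enumerate}
\end{definition}

\noindent A method that creates several regression examples from each label fits this definition if we select one of them uniformly at random.

Now apply the training map to $Y\sim p$, and define
\[
 w(v)=\PP\{V=v\},\qquad m(v)=\E[R\mid V=v],\qquad \Delta(v)=|B(v)-m(v)|,
\]
with $m(v)=B(v)$ if $w(v)=0$. The {\em average error} and the {\em regret} of the regressor are
\[
 \err(p,B)=\sum_v w(v)\Delta(v),\qquad \reg(p,B)=\sum_v w(v)\Delta(v)^2.
\]
The regret equals the excess squared loss of $B$ over the best possible regressor for these examples. Since $0\leq\Delta\leq1$, we always have
\begin{equation}\label{eqn:err_reg}
 \err(p,B)^2\leq\reg(p,B)\leq\err(p,B).
\end{equation}

\begin{example}[The probability tree]\label{ex:tree}
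The nodes are the binary strings of length less than $d$, and there is one stage. The training map draws $i$ uniformly from $\{1,\dots,d\}$ and returns $V=(y_1,\dots,y_{i-1})$ and $R=y_i$. The sampler draws from, and the evaluator computes, the distribution
\[
 \pi(y)=\prod_{i=1}^d B(y_1,\dots,y_{i-1})^{y_i}\,\big(1-B(y_1,\dots,y_{i-1})\big)^{1-y_i}.
\]
\end{example}

\subsubsection{The role of stages}

Stages allow later regression problems to be built from earlier predictions, as in the filter tree and the error-correcting tournaments of \citet{BLR09}. Some restriction on this dependence is needed. Without one, the training map could answer a node $v$ with the response $\one{B(v)<1/2}$. Every regressor would then have regret at least $1/4$, and a bound in terms of regret would be empty. Definition~\ref{def:reduction} excludes such devices. Once the earlier stages are fixed, however badly, the next stage is an ordinary regression problem. In particular, setting $B=m$ on $\V_1$, then on $\V_2$, and so on, yields zero regret for any $p$.

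\subsubsection{Running time}

We count operations on words of $\Theta(d)$ bits, so that a label occupies one word. Calling $B$, drawing a random word, doing an arithmetic operation on real numbers, and flipping a coin of given bias each cost one unit. We also charge for writing out the name of each queried node. Tables of size polynomial in $d$, depending only on $d$, may be prepared in advance. With these conventions, the probability tree takes time $O(d)=O(\log k)$.

\subsection{Accuracy in total variation}

Write $\|q-p\|_1=\sum_y|q(y)-p(y)|$, which is twice the total variation distance.

\begin{definition}[Regret ratio]\label{def:ratio}
A sampler has {\em regret ratio} at most $C$ if, for all $p$ and $B$,
\[
 \|q_B-p\|_1^2\leq C\cdot\reg(p,B).
\]
An evaluator has regret ratio at most $C$ if, for all $p$ and $B$,
\[
 \Big(\sum_{y\in\Y}\E\big|\ph_B(y)-p(y)\big|\Big)^2\leq C\cdot\reg(p,B),
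\]
where the expectation is over the evaluator's own randomness.
\end{definition}

\noindent There is no additive slack, so a perfect regressor must give exact samples and exact probabilities. The sums also run over every label, including those that never occur in the data.

\subsubsection{Earlier work and other notions of accuracy}

Earlier analyses of reductions for probability estimation concern the squared error at a single label, or its average
\begin{equation}\label{eqn:langford}
 \sum_y p(y)\,\E\big(\ph_B(y)-p(y)\big)^2.
\end{equation}
The probabilistic error-correcting output code (PECOC) of \citet{LB05}, which builds on \citet{DB95}, bounds~\eqref{eqn:langford} by $4\reg(p,B)$ and uses order $k$ calls. \citet{BLLSS09} obtain the multiplier $d^2$ for the probability tree. By placing a code at each node of a $b$-ary tree, they also obtain the multiplier $4(\log_bk)^2$ with $O(b\log_bk)$ calls. The problem of \citet{Lan10} is to achieve a constant multiplier for~\eqref{eqn:langford} in time $O(\log k)$. For the different task of predicting the most likely label, \citet{BLR09} achieve a constant in logarithmic time.

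Definition~\ref{def:ratio} is much more demanding than~\eqref{eqn:langford}. For instance, if $p$ is uniform on $n$ labels, then the estimate $\ph\equiv0$ makes~\eqref{eqn:langford} equal to $1/n^2$. Converting the guarantee for PECOC to total variation costs a factor of $k$. The best ratio in the sense of Definition~\ref{def:ratio} that we know from earlier work, with any running time, is the order $d^2$ given by trees.

Compounding errors are also a central concern in imitation learning \citep{RB10}. How they appear in a bound depends on the normalization. When log-loss regrets are {\em summed} over the $d$ positions, the chain rule introduces no further factor of $d$; see \citet{FBM24}. Our black box is assessed only by its {\em average} error on one bounded regression example.

\section{Reductions for total variation}\label{sec:upper}

We first record the exact performance of the probability tree, which serves both as a baseline and as a component of our construction. We then state the main result and describe the reduction that achieves it.

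\subsection{The probability tree}

\begin{proposition}\label{prop:tree}
The reduction of Example~\ref{ex:tree} satisfies $\|\pi-p\|_1\leq2d\cdot\err(p,B)$ for all $p$ and $B$. Its regret ratio is exactly $4d^2$.
\end{proposition}

\noindent This is a standard calculation, in the spirit of \citet[Theorem 1]{BLLSS09}. We include it in Appendix~\ref{app:tree}.

\subsection{A constant ratio in logarithmic time}

Our main result removes the dependence on $d$ while keeping the running time of the tree, up to a constant factor.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. For every $d\geq2$, there is a reduction with $O(\log d)$ stages whose training map, sampler, and evaluator each run in worst-case time $O(d)$, and such that for every distribution $p$ on $\{0,1\}^d$ and every regressor $B$,
\begin{align}
 \|q_B-p\|_1&\leq C\cdot\err(p,B),\label{eqn:main_sampler}\\
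 \sum_y\E\big|\ph_B(y)-p(y)\big|&\leq C\cdot\err(p,B),\label{eqn:main_l1}\\
 \sum_y\E\big(\ph_B(y)-p(y)\big)^2&\leq C\cdot\reg(p,B).\label{eqn:main_l2}
\end{align}
In particular, by~\eqref{eqn:err_reg}, the sampler and the evaluator both have regret ratio at most $C^2$.
\end{theorem}

The proof is given in Appendix~\ref{app:main}. It rests on the observation that generating a label too often is easy to repair. A single regression problem, contrasting real labels with generated ones, tells us what to reject. So it is enough to build a proposal that generates almost every $y$ with probability at least a constant times $p(y)$. To do this, we let each label find its own probability up to a constant factor, claim a random region of about that size in an address space, and write an error-correcting encoding of itself there. The proposal decodes a random address. Each step withstands a constant fraction of wrong answers, so the regressor can hide a label $y$ only by incurring regret of order $p(y)$.

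\subsubsection{Consequences}

Since $p(y)\leq1$, the bound~\eqref{eqn:main_l2} controls~\eqref{eqn:langford}. Thus the inequality requested by \citet{Lan10} holds for a randomized, staged reduction, as a special case of the theorem.

The bound~\eqref{eqn:main_sampler} applies to all bounded decision problems at once. For any finite set of actions and any loss with values in $[0,1]$, an action that is optimal under $q_B$ has excess risk at most $C\cdot\err(p,B)$ under $p$. The loss may be chosen after training.

The same bound gives fault tolerance. Suppose that $B=m$ outside a set of nodes of total weight $\eta$, on which $B$ is arbitrary. Then our samples are within $O(\eta)$ of $p$ in total variation. For the tree, one level of faulty nodes has weight $1/d$ and can make every sample wrong.

\subsection{The construction}\label{sec:construction}

We use two published results.

\begin{fact}[\citealp{Die96}]\label{fact:hash}
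Let $M$ be a power of two, let $a,b$ be independent and uniform on $\{0,\dots,M^2-1\}$, and set $h(y)=\lfloor((ay+b)\bmod M^2)/M\rfloor$. Then $h(0),\dots,h(M-1)$ are pairwise independent and uniform on $\{0,\dots,M-1\}$.
\end{fact}

\begin{fact}[\citealp{Spi96}]\label{fact:code}
There is a constant $\rho>0$ such that, for every $d$, there are a length $n=O(d)$ and maps $\Enc:\{0,1\}^d\to\{0,1\}^n$ and $\Dec:\{0,1\}^n\to\{0,1\}^d$, computable in time $O(d)$, with $\Dec(c)=y$ whenever $c$ and $\Enc(y)$ differ in at most $\rho n$ positions.\footnote{Messages are padded to an admissible length. The decoder is run with a time limit and returns a fixed label if it fails, so it takes time $O(d)$ on every input.}
\end{fact}

Set
\[
 L=400,\quad K=40L,\quad J=d+5,\quad M=4^J,\quad T=\lceil10\log_2(J+1)\rceil,\quad N=\lceil2K\ln d\rceil,
\]
and write $\odds(b)=b/(1-b)$, with $\odds(1)=\infty$. The nodes are divided among seven {\em tasks}, named \task{tree}, \task{scale}, \task{code}, \task{accept}, \task{cache}, \task{mass}, and \task{backup}. We write $B_{\task{tree}}$, $B_{\task{scale}}$, and so on for the corresponding parts of $B$. Let $\pi$ be the distribution of Example~\ref{ex:tree}, computed from $B_{\task{tree}}$.

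\subsubsection{Addresses and windows}

An {\em address} is a pair $\lambda=(h,u)$, where $h$ is a hash function from Fact~\ref{fact:hash} (identified with its parameters) and $u\in\{0,\dots,M-1\}$. Let $\mu$ be the uniform distribution on addresses. For $j\in\{0,\dots,J\}$, the {\em window} of the label $y$ at scale $j$ is
\[
 W_j(y)=\big\{(h,u):\ (u-h(y))\bmod M<4^{-j}M\big\}.
\]
By Fact~\ref{fact:hash}, windows of different labels are pairwise independent:
\begin{equation}\label{eqn:windows}
 \mu\big(W_j(y)\big)=4^{-j},\qquad \mu\big(W_j(y)\cap W_i(z)\big)=4^{-i-j}\quad\textnormal{for }z\neq y.
\end{equation}
Given an address $\zeta=(h,u)$, define
\[
 \Lambda_j(y,\zeta)=\Big(h,\ \big(h(y)+(u\bmod 4^{-j}M)\big)\bmod M\Big).
\]
If $\zeta\sim\mu$, then $\Lambda_j(y,\zeta)$ is uniform on $W_j(y)$.

\subsubsection{Finding the scale of a label}

A {\em seed} is a tuple $\omega=(\zeta_1,\dots,\zeta_T,\tau)$ of independent variables, with $\zeta_t\sim\mu$ and with $\tau$ uniform on $\{1,\dots,T\}$. Write $\zeta_{<t}=(\zeta_1,\dots,\zeta_{t-1})$. Given $y$ and $\omega$, we search for a scale $j$ at which $4^jp(y)$ is about $L$. Begin with a score of $1$ on each of $0,\dots,J$, and do the following for $t=1,\dots,T$.
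\begin{enumerate}
\item Let $j_t$ be the smallest $j$ for which $\{0,\dots,j\}$ carries at least half of the total score. Set $\lambda_t=\Lambda_{j_t}(y,\zeta_t)$.
\item If $\odds(B_{\task{scale}}(\zeta_{<t},\lambda_t))\geq3L$, call the answer {\em high} and halve the scores of $j_t,\dots,J$. Otherwise, call it {\em low} and halve the scores of $0,\dots,j_t$.
\end{enumerate}
The result of the search is $j(y,\omega)=j_\tau$, the scale tried in a random round.

A {\em placement} of $y$ is a pair $(\omega,\lambda)$, obtained by drawing a seed $\omega$ and then, with fresh randomness, drawing $\lambda$ uniformly from $W_{j(y,\omega)}(y)$. In the other direction, the label stored at an address $\lambda$ is
\[
 \lab(\lambda)=\Dec\Big(\big(\one{B_{\task{code}}(\lambda,i)\geq1/2}\big)_{i=1}^n\Big).
\]

\subsubsection{The sampler}

A {\em ticket} $\xi$ is, with probability $1/2$ each, an address drawn from $\mu$ or a label drawn uniformly from $\Y$. In the second case we set $\lab(\xi)=\xi$. Let $q_0$ be the distribution of $\lab(\xi)$, and define the acceptance probability
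\[
 \alpha(z)=\min\big\{1,\ \odds(B_{\task{accept}}(z))/K\big\}.
\]
Decoding a ticket is expensive, so the task \task{cache} will be trained to predict $\alpha(\lab(\xi))$ directly from $\xi$. The sampler runs as follows.
\begin{enumerate}
\item Draw up to $N$ independent tickets, accepting each ticket $\xi$ with probability $B_{\task{cache}}(\xi)$. At the first acceptance, stop and return $\lab(\xi)$.
\item If no ticket is accepted, return a draw from $\pi$.
\end{enumerate}

\subsubsection{The evaluator}

Call a placement $(\omega,\lambda)$ of $y$ {\em approved} if $1\leq\odds(B_{\task{mass}}(\omega,\lambda,y))\leq5L$, and let $g(y)=(\pi(y)+1/k)/2$. On input $y$, the evaluator runs as follows.
\begin{enumerate}
\item Draw $N$ independent placements of $y$. If at least $N/10$ are approved, select one of the approved placements $(\omega,\lambda)$ uniformly at random. If it satisfies $\lab(\lambda)=y$, return
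\[
 4^{-j(y,\omega)}\cdot\odds\big(B_{\task{mass}}(\omega,\lambda,y)\big).
\]
\item In all other cases, return $g(y)\cdot\min\{2,\odds(B_{\task{backup}}(y))\}$.
\end{enumerate}
An output greater than $1$ is replaced by $1$.

\subsubsection{The training map}

Given $y$, choose one of the seven tasks uniformly at random. If the last column of the table below is empty for this task, return its {\em primary example}. Otherwise, flip a fair coin and return either the primary example or the {\em reference example}, which ignores $y$ and has response $0$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Task & Primary node & Primary response & Reference node\\
\hline
\task{tree} & $(y_1,\dots,y_{i-1})$ & $y_i$ & \\
\task{scale} & $(\zeta_{<t},\lambda_t)$ & $1$ & $(\zeta_{<t},\lambda')$\\
\task{code} & $(\lambda,i)$ & $\Enc(y)_i$ & \\
\task{accept} & $y$ & $1$ & $\lab(\xi)$\\
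\task{cache} & $\xi$ & $\alpha(\lab(\xi))$ & \\
\task{mass} & $(\omega,\lambda,y)$ & $\one{\lab(\lambda)=y}$ & $(\omega,\lambda',\lab(\lambda'))$\\
\task{backup} & $y$ & $1$ & a draw from $g$\\
\hline
\end{tabular}
\end{center}

\noindent Here $(\omega,\lambda)$ is a placement of $y$, and $\zeta_{<t}$ and $\lambda_t$ come from the search with seed $\omega$. The round $t$ is uniform on $\{1,\dots,T\}$, the index $i$ is uniform on $\{1,\dots,d\}$ for \task{tree} and on $\{1,\dots,n\}$ for \task{code}, $\lambda'\sim\mu$, and $\xi$ is a ticket. These additional draws are all independent.

\subsubsection{Origins of the ingredients}

The individual tools above are classical. Hashing is used to estimate sizes and to isolate elements by \citet{Sto83} and \citet{VV86}. Identifying the dominant item of a hash bucket through an error-correcting code is standard in sparse recovery \citep{GLPS12}. Querying a weighted median goes back to \citet{Hor63}, and searching against adversarial answers is studied by \citet{RMKWS80}. Rejection is used to correct an approximate sampler by \citet{JVV86}. Estimating a density by contrasting data with reference samples is the principle of noise-contrastive estimation \citep{GH10}. It is combined with rejection by \citet{AODGO19}, and with learned weights on the latent space by \citet{ITPM22}. Our contribution is a way of posing these steps as regression problems so that each label is protected at a cost proportional to its own probability, which is what gives the constant ratio.

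\section{Limits of black-box reductions}\label{sec:lower}

We next ask whether the construction could use a single stage, or fewer calls. Both lower bounds are indistinguishability arguments: we alter the distribution or the black box in a way that leaves the observed answers unchanged. (\citet{KB23} use alterations of this kind to limit the power of black-box tests.)

\subsection{One stage is not enough}

Probability trees, output codes, and the hybrids of \citet{BLLSS09} have one stage when their structure is fixed in advance. The following result applies to all of them, and to any randomized or reweighted variant.

\begin{theorem}\label{thm:one_stage}
Let $d\geq2$. In any reduction with one stage, every sampler and every evaluator has regret ratio at least $\lfloor d/2\rfloor/256$. This holds with no limit on the running time or on the number of calls.
\end{theorem}

The proof, in Appendix~\ref{app:one_stage}, explains why our construction searches for a scale. If $p$ is spread over $n$ labels, then a node is informative about their relative probabilities only when a few of them share it. A node dominated by one label compares nothing, and a node shared by many labels averages their differences away. Each node is therefore useful for only a narrow range of $n$, and a training map chosen in advance must divide its weight among order $d$ such ranges.

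\subsection{Logarithmically many calls are needed}

A single real-valued answer could describe an entire label, so a lower bound on calls does not follow just from counting bits. It does follow once the answers may be inaccurate.

\begin{theorem}\label{thm:calls}
Consider a reduction with any number of stages. If its sampler or its evaluator has regret ratio at most $C$, where $C\geq1$, and always makes at most $Q$ calls to $B$, then
\[
 Q\geq\frac{d-1}{2\log_2\lceil16C\rceil}.
\]
\end{theorem}

\noindent See Appendix~\ref{app:calls} for the proof. Together with Theorem~\ref{thm:main}, this shows that the number of calls required for a constant ratio is $\Theta(\log k)$, both for sampling and for evaluation.

\section{Discussion}

The factor of $d$ lost by bit-by-bit generation is not inherent in reducing distribution learning to regression. It can be removed with the same order of computation (Theorem~\ref{thm:main}), provided that later regression problems may depend on earlier fits (Theorem~\ref{thm:one_stage}). We close with two matters that these results leave open.

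\subsection{Randomness and the number of stages}

Our training map and evaluator are randomized. We do not know whether deterministic ones can achieve a constant ratio in total variation in logarithmic time. We have also not determined the best ratio for a given number of stages. For one stage, Proposition~\ref{prop:tree} and Theorem~\ref{thm:one_stage} place it between order $d$ and order $d^2$.

\subsection{The difficulty of the regression problems}

Like other regret reductions, Theorem~\ref{thm:main} transfers accuracy from the regressor to the final model, and does not promise that a particular regression method will be accurate. Our nodes contain hash functions and seeds, and a given function class may fit them less well than it fits next-bit probabilities. The constant $C$ is also very large, since we have chosen the parameters to keep the proof short. It would be valuable to obtain the same guarantee with a small constant and with addresses that respect the structure of the labels.

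\appendix

\section{Proof of Proposition~\ref{prop:tree}}\label{app:tree}

For a node $v$, let $p[v]$ be the probability under $p$ that the label begins with $v$. Then $w(v)=p[v]/d$, and $m(v)$ is the conditional probability that the next bit is $1$. Generate $Y\sim p$ and $Y'\sim\pi$ bit by bit, using the same uniform random variable for both at each position. The probability that they share the prefix $v$ and then differ at the next bit is at most $p[v]\Delta(v)$. Hence
\[
 \|\pi-p\|_1\leq2\,\PP\{Y\neq Y'\}\leq2\sum_vp[v]\Delta(v)=2d\cdot\err(p,B),
\]
and the ratio is at most $4d^2$ by~\eqref{eqn:err_reg}. For the converse, let $p$ be the point mass at the zero string and let $B\equiv\eta$. Then $\reg(p,B)=\eta^2$ and $\|\pi-p\|_1=2(1-(1-\eta)^d)$. Letting $\eta\to0$ shows that the ratio is at least $4d^2$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We analyze the reduction of Section~\ref{sec:construction}. Fix $p$ and $B$, abbreviate $\err=\err(p,B)$ and $\reg=\reg(p,B)$, and write $\lesssim$ for an inequality that holds up to a universal constant. After checking the stages and the running time, we show that a placement succeeds with constant probability for all labels that matter, apart from a set of probability $O(\reg)$. The bounds for the sampler and the evaluator are then deduced from this.

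\subsection{Stages and running time}

Assign the \task{tree} nodes to stage $1$, and the \task{scale} nodes of round $t$ to stage $t$. (The round of a node is determined by the length of $\zeta_{<t}$.) Assign \task{code} and \task{backup} to stage $T+1$, \task{accept} and \task{mass} to stage $T+2$, and \task{cache} to stage $T+3$. The address $\lambda_t$ depends only on \task{scale} answers from rounds before $t$. Placements depend only on $B_{\task{scale}}$, the distribution $g$ only on $B_{\task{tree}}$, the map $\lab$ only on $B_{\task{code}}$, and $\alpha$ only on $B_{\task{accept}}$. So Definition~\ref{def:reduction} holds with $T+3=O(\log d)$ stages.

An address occupies $O(1)$ words. The nodes of \task{scale} and \task{mass} occupy $O(T)$ words, and all other nodes occupy $O(1)$ words. During the search, the scores are constant on each of at most $T+1$ intervals, and after multiplication by $2^T$ they are integers with $O(\log d)$ bits. A round therefore takes time $O(T)$, and a placement takes time $O(T^2)$. Computing $\Enc$, $\lab$, or $\pi$, or sampling from $\pi$, takes time $O(d)$. Each of the three procedures performs $O(1)$ operations of this last kind and draws at most $N$ placements or tickets. Its running time is thus $O(d+NT^2)=O(d+\log^3d)=O(d)$, for every $B$.

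\subsection{Preliminary bounds}

The task \task{tree} is chosen with probability $1/7$, so Proposition~\ref{prop:tree} gives
\begin{equation}\label{eqn:tree_bound}
 \|\pi-p\|_1\leq14d\cdot\err.
\end{equation}
Let $\phi(\theta)=\theta/(1+\theta)$, the inverse of $\odds$. Our first lemma converts regression errors into errors in probability.

\begin{lemma}\label{lem:odds}
Let $a\geq0$, $c>0$, $\kappa>0$, and $b\in[0,1]$, and set $m=a/(a+c)$. Then
\begin{equation}\label{eqn:odds_clipped}
 \big|c\min\{\kappa,\odds(b)\}-a\big|\leq(\kappa+1)^2c\,|b-m|+(a-\kappa c)_+.
\end{equation}
If moreover $\odds(b)\leq\kappa$, then
\begin{equation}\label{eqn:odds_exact}
 |c\odds(b)-a|\leq(\kappa+1)(a+c)\,|b-m|.
\end{equation}
\end{lemma}

\begin{proof}
The function $b\mapsto\min\{\kappa,\odds(b)\}$ is $(\kappa+1)^2$-Lipschitz on $[0,1]$, and $c\min\{\kappa,\odds(m)\}=a-(a-\kappa c)_+$. This gives~\eqref{eqn:odds_clipped}. For~\eqref{eqn:odds_exact}, use the identity $c\odds(b)-a=(a+c)(b-m)/(1-b)$ together with $1/(1-b)=1+\odds(b)$.
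\end{proof}

The second lemma bounds the interference that a label receives from all the others, whichever scales they use.

\begin{lemma}\label{lem:interference}
For each label $z$, let $e_z$ be a convex combination of the functions $\lambda\mapsto4^i\one{\lambda\in W_i(z)}$, $0\leq i\leq J$. If $\lambda$ is uniform on $W_j(y)$, then
\[
 \E\sum_{z\neq y}p(z)e_z(\lambda)\leq1.
\]
\end{lemma}

\begin{proof}
By~\eqref{eqn:windows}, $\PP\{\lambda\in W_i(z)\}=4^{-i}$ for every $z\neq y$ and every $i$. Thus $\E e_z(\lambda)=1$ for $z\neq y$.
\end{proof}

\subsection{Reliable labels are placed successfully}

Call $y$ {\em heavy} if $p(y)\geq1/k$, and {\em light} otherwise. For a heavy label we have $p(y)<L\leq4^Jp(y)$, so there is a unique $j^*=j^*(y)\in\{1,\dots,J\}$ with
\begin{equation}\label{eqn:jstar}
 L\leq4^{j^*}p(y)<4L.
\end{equation}
For a heavy $y$, let $\eps_{\task{scale}}(y)$ be the expectation of $\Delta(V)^2$ when $V$ is the primary \task{scale} node generated from $y$. Define $\eps_{\task{code}}(y)$ and $\eps_{\task{mass}}(y)$ in the same way, and let $\eps(y)$ be the sum of the three. The training map produces these three kinds of example on disjoint events, each of probability at least $1/14$ whatever the label. Therefore
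\begin{equation}\label{eqn:personal}
 \sum_{y\textnormal{ heavy}}p(y)\eps(y)\leq14\reg.
\end{equation}
Set $\gamma=1/(30L)$ and $\eps_0=\min\{\gamma^2,\rho/16\}/100$. A heavy label is {\em reliable} if $\eps(y)\leq\eps_0$, and {\em unreliable} otherwise. By~\eqref{eqn:personal},
\begin{equation}\label{eqn:unreliable}
 \sum_{y\textnormal{ unreliable}}p(y)\leq14\reg/\eps_0\lesssim\reg.
\end{equation}
Since $\phi(\theta')-\phi(\theta)=(\theta'-\theta)/((1+\theta)(1+\theta'))$, our choice of $\gamma$ ensures that
\begin{equation}\label{eqn:gaps}
 \phi(L)-\phi(1)\geq\gamma,\qquad \phi((i+1)L)-\phi(iL)\geq\gamma\quad\textnormal{for }i=2,3,4.
\end{equation}

\begin{lemma}\label{lem:search}
If $y$ is reliable and $\omega$ is a random seed, then $\PP\{j(y,\omega)=j^*(y)\}\geq0.28$.
\end{lemma}

\begin{proof}
Call round $t$ a {\em hit} if $j_t=j^*$. Call it a {\em mistake} if $j_t<j^*$ and the answer is high, or if $j_t>j^*$ and the answer is low. The score of $j^*$ is halved only in hits and mistakes. On the other hand, each of $\{0,\dots,j_t\}$ and $\{j_t,\dots,J\}$ carries at least half of the total score, so each round multiplies the total by at most $3/4$. Hence
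\[
 2^{-(\#\textnormal{hits}+\#\textnormal{mistakes})}\leq(J+1)(3/4)^T.
\]
As $\log_2(4/3)>0.4$ and $\log_2(J+1)\leq0.1T$, this gives
\begin{equation}\label{eqn:hits}
 \#\textnormal{hits}+\#\textnormal{mistakes}\geq0.3T.
\end{equation}

We now bound the probability of a mistake in round $t$. Condition on $\zeta_{<t}$. This fixes the scale $j_t(z)$ that each label $z$ would try in round $t$. Let $e_z(\lambda)=4^{j_t(z)}\one{\lambda\in W_{j_t(z)}(z)}$. With respect to $\mu$, the address in a primary example has density $\sum_zp(z)e_z$, and the address in a reference example has density $1$. The two kinds of example are equally likely and have responses $1$ and $0$. So at the node $v_t=(\zeta_{<t},\lambda_t)$ visited by $y$,
\[
 m(v_t)=\phi\big(4^{j_t}p(y)+Z_t\big),\qquad\textnormal{where }Z_t=\sum_{z\neq y}p(z)e_z(\lambda_t).
\]
By Lemma~\ref{lem:interference} and Markov's inequality, $\PP\{Z_t>L\}\leq1/L$. If $j_t>j^*$, then $m(v_t)\geq\phi(4L)$ by~\eqref{eqn:jstar}. If $j_t<j^*$ and $Z_t\leq L$, then $m(v_t)\leq\phi(2L)$. The answer is high exactly when $B(v_t)\geq\phi(3L)$, so by~\eqref{eqn:gaps} a mistake requires $Z_t>L$ or $\Delta(v_t)\geq\gamma$. Consequently,
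\[
 \frac{\E[\#\textnormal{mistakes}]}{T}\leq\frac1L+\frac{1}{\gamma^2T}\sum_{t=1}^T\E\Delta(v_t)^2=\frac1L+\frac{\eps_{\task{scale}}(y)}{\gamma^2}\leq0.02.
\]
Since $\tau$ is independent of the rounds, $\PP\{j(y,\omega)=j^*\}=\E[\#\textnormal{hits}]/T$. The claim now follows from~\eqref{eqn:hits}.
\end{proof}

\begin{lemma}\label{lem:placement}
Let $y$ be reliable. With probability at least $1/5$, a placement $(\omega,\lambda)$ of $y$ satisfies $j(y,\omega)=j^*(y)$, satisfies $\lab(\lambda)=y$, and is approved.
\end{lemma}

\begin{proof}
For each label $z$, let
\[
 e_z(\lambda)=\sum_{i=0}^J\PP\{j(z,\omega')=i\}\cdot4^i\one{\lambda\in W_i(z)},
\]
where $\omega'$ is a random seed. This is the density, with respect to $\mu$, of the address in a placement of $z$. Let $Z=\sum_{z\neq y}p(z)e_z(\lambda)$. We consider four events for the placement $(\omega,\lambda)$ of $y$:
\begin{enumerate}
\item[(i)] $j(y,\omega)=j^*$. This has probability at least $0.28$, by Lemma~\ref{lem:search}.
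\item[(ii)] $Z\leq L/12$. This fails with probability at most $12/L=0.03$, by Lemma~\ref{lem:interference} (applied conditionally on $\omega$) and Markov's inequality.
\item[(iii)] The \task{code} nodes at $\lambda$ satisfy $\frac1n\sum_{i=1}^n\Delta(\lambda,i)^2\leq\rho/16$. This fails with probability at most $16\eps_{\task{code}}(y)/\rho\leq0.01$.
\item[(iv)] The \task{mass} node satisfies $\Delta(\omega,\lambda,y)\leq\gamma$. This fails with probability at most $\eps_{\task{mass}}(y)/\gamma^2\leq0.01$.
\end{enumerate}
All four hold with probability at least $0.23$. Suppose that they do.

By (i), $\lambda\in W_{j^*}(y)$. Lemma~\ref{lem:search} and~\eqref{eqn:jstar} then give $p(y)e_y(\lambda)\geq0.28L\geq L/4$, which is at least $3Z$ by (ii). The mean response at a \task{code} node is
\[
 m(\lambda,i)=\frac{\sum_zp(z)e_z(\lambda)\Enc(z)_i}{\sum_zp(z)e_z(\lambda)},
\]
and $y$ contributes at least $3/4$ of the denominator. Thus $|m(\lambda,i)-\Enc(y)_i|\leq1/4$ for every $i$. Rounding $B_{\task{code}}(\lambda,i)$ can then give the wrong bit only if $\Delta(\lambda,i)\geq1/4$. By (iii), this happens for at most $\rho n$ indices, and Fact~\ref{fact:code} yields $\lab(\lambda)=y$.

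Finally, consider any \task{mass} node $v=(\omega,\lambda,y)$ with $\lambda\in W_{j(y,\omega)}(y)$ and $\lab(\lambda)=y$, and write $\theta=4^{j(y,\omega)}p(y)$. Let $\PP(\omega)$ denote the probability of the seed. The training map reaches $v$ through a primary example, with response $1$, with probability $\PP(\omega)\mu(\lambda)\theta/14$. It reaches $v$ through a reference example with probability $\PP(\omega)\mu(\lambda)/14$. So, whether or not $y$ is reliable or heavy,
\begin{equation}\label{eqn:mass_node}
 w(v)=\PP(\omega)\mu(\lambda)(1+\theta)/14,\qquad m(v)=\phi(\theta).
\end{equation}
In our case $L\leq\theta<4L$. By (iv) and~\eqref{eqn:gaps}, $\phi(1)\leq B(v)\leq\phi(5L)$, which means that the placement is approved.
\end{proof}

\subsection{Proof of~\eqref{eqn:main_sampler}}

We first show that the proposal $q_0$ covers $p$. If $y$ is reliable, then Lemma~\ref{lem:placement} gives
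\[
 \frac15\leq\PP\{j(y,\omega)=j^*,\ \lab(\lambda)=y\}\leq4^{j^*}\mu\big(\{\lambda':\lab(\lambda')=y\}\big).
\]
A ticket is an address with probability $1/2$, so $q_0(y)\geq4^{-j^*}/10\geq p(y)/K$ by~\eqref{eqn:jstar}. Every label also satisfies $q_0(y)\geq1/(2k)$, so the inequality $q_0(y)\geq p(y)/K$ holds for light labels too. By~\eqref{eqn:unreliable},
\begin{equation}\label{eqn:coverage}
 \sum_y\big(p(y)-Kq_0(y)\big)_+\lesssim\reg\leq\err.
\end{equation}

The \task{accept} node $z$ has weight $(p(z)+q_0(z))/14$ and mean response $p(z)/(p(z)+q_0(z))$. Apply~\eqref{eqn:odds_clipped} with $a=p(z)$, $c=q_0(z)$, and $\kappa=K$, sum over $z$, and use~\eqref{eqn:coverage}. This gives
\begin{equation}\label{eqn:accept}
 \sum_z\big|Kq_0(z)\alpha(z)-p(z)\big|\lesssim\err.
\end{equation}
Next, let $\nu(z)=\E[B_{\task{cache}}(\xi)\one{\lab(\xi)=z}]$ be the probability that a single ticket is accepted and yields $z$. The \task{cache} node $\xi$ has mean response $\alpha(\lab(\xi))$, and its weight is $1/7$ times the probability of the ticket. Hence
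\[
 \sum_z|\nu(z)-q_0(z)\alpha(z)|\leq\E\big|B_{\task{cache}}(\xi)-\alpha(\lab(\xi))\big|\leq7\err.
\]
Together with~\eqref{eqn:accept}, this shows that $\eta:=\|K\nu-p\|_1\lesssim\err$.

If $\eta>1/2$, then $\|q_B-p\|_1\leq2<4\eta$ and we are done. Otherwise, let $s=\sum_z\nu(z)$ be the probability that a ticket is accepted. We have $|Ks-1|\leq\eta$, and so $s\geq1/(2K)$. The probability that all $N$ tickets are rejected is then $\beta=(1-s)^N\leq e^{-N/(2K)}\leq1/d$. Moreover,
\[
 \|\nu/s-p\|_1\leq\|\nu/s-K\nu\|_1+\eta=|1-Ks|+\eta\leq2\eta.
\]
Since $q_B=(1-\beta)\nu/s+\beta\pi$, the bound~\eqref{eqn:tree_bound} gives
\[
 \|q_B-p\|_1\leq2\eta+\frac1d\cdot14d\cdot\err\lesssim\err.
\]

\subsection{Proof of~\eqref{eqn:main_l1} and~\eqref{eqn:main_l2}}

For $r\in\{1,2\}$, let $\mathcal{E}_r=\sum_vw(v)\Delta(v)^r$, so that $\mathcal{E}_1=\err$ and $\mathcal{E}_2=\reg$. We must show that $\sum_y\E|\ph_B(y)-p(y)|^r\lesssim\mathcal{E}_r$. Truncating the output at $1$ can only reduce the error, so we ignore the truncation.

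The evaluator selects a placement only when at least $N/10$ are approved, in which case each approved placement is selected with probability at most $10/N$. Thus, for any $y$ and any function $F\geq0$ of a placement,
\begin{equation}\label{eqn:selection}
 \E\big[F(\textnormal{selected placement})\big]\leq10\,\E\big[F(\omega,\lambda)\one{(\omega,\lambda)\textnormal{ is approved}}\big].
\end{equation}
Here the variable on the left is zero if nothing is selected, and $(\omega,\lambda)$ on the right is a single placement of $y$. We treat the two steps of the evaluator separately.

\paragraph{Outputs from step 1.} Let $y$ be any label, and let $(\omega,\lambda)$ be an approved placement with $\lab(\lambda)=y$. Write $j=j(y,\omega)$, $\theta=4^jp(y)$, and $v=(\omega,\lambda,y)$. By~\eqref{eqn:mass_node}, and by~\eqref{eqn:odds_exact} with $a=p(y)$, $c=4^{-j}$, and $\kappa=5L$,
\[
 \big|4^{-j}\odds(B(v))-p(y)\big|\leq(5L+1)\cdot4^{-j}(1+\theta)\Delta(v).
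\]
Since $4^{-j}(1+\theta)=4^{-j}+p(y)\leq2$, the $r$th power of this error is $\lesssim4^{-j}(1+\theta)\Delta(v)^r$. A placement of $y$ equals $(\omega,\lambda)$ with probability $\PP(\omega)\mu(\lambda)4^j$. By~\eqref{eqn:mass_node}, the product of this probability and the $r$th power of the error is $\lesssim w(v)\Delta(v)^r$. Distinct triples $(\omega,\lambda,y)$ are distinct nodes. Applying~\eqref{eqn:selection} and summing over all such triples, we see that outputs from step 1 contribute $\lesssim\mathcal{E}_r$ in total.

\paragraph{Outputs from step 2.} Let $\beta(y)$ be the probability that the evaluator reaches step 2 on input $y$, and let $f(y)$ be the value that it then returns. The \task{backup} node of $y$, which we denote by $v_y$, has weight $(p(y)+g(y))/14$ and mean response $p(y)/(p(y)+g(y))$. By~\eqref{eqn:odds_clipped} with $\kappa=2$,
\[
 |f(y)-p(y)|\leq9g(y)\Delta(v_y)+D(y),\qquad\textnormal{where }D(y)=\big(p(y)-\pi(y)-1/k\big)_+.
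\]
Since $g(y)^r\leq g(y)\leq14w(v_y)$, it follows that
\begin{equation}\label{eqn:backup}
 \sum_y\beta(y)|f(y)-p(y)|^r\lesssim\mathcal{E}_r+\sum_y\beta(y)D(y)^r.
\end{equation}
Light labels have $D(y)=0$, so it remains to bound $\beta(y)$ for heavy $y$.

There are two ways to reach step 2. The first is that fewer than $N/10$ placements are approved. If $y$ is reliable, then by Lemma~\ref{lem:placement} and Hoeffding's inequality this has probability at most $e^{-N/50}\leq d^{-2}$. If $y$ is unreliable, it has probability at most $1\leq\eps(y)/\eps_0$. The second way is that the selected placement has $\lab(\lambda)\neq y$. Such a \task{mass} node has positive weight, because $p(y)>0$, and all of its responses are $0$. Approval requires a prediction of at least $1/2$, and therefore $\Delta\geq1/2$. By~\eqref{eqn:selection} and Markov's inequality, the second way has probability at most $40\eps_{\task{mass}}(y)$. We conclude that
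\[
 \beta(y)\lesssim d^{-2}+\eps(y)\qquad\textnormal{for every heavy }y.
\]
Now $D(y)\leq|p(y)-\pi(y)|$ and $D(y)^r\leq p(y)$. Using~\eqref{eqn:tree_bound} and~\eqref{eqn:personal},
\[
 \sum_y\beta(y)D(y)^r\lesssim d^{-2}\|p-\pi\|_1^r+\sum_{y\textnormal{ heavy}}p(y)\eps(y)\lesssim d^{r-2}\err^r+\reg.
\]
By~\eqref{eqn:err_reg}, the right-hand side is at most $2\mathcal{E}_r$ for both $r=1$ and $r=2$. Substituting into~\eqref{eqn:backup} completes the proof.

\section{Proof of Theorem~\ref{thm:one_stage}}\label{app:one_stage}

Suppose that a sampler or an evaluator has ratio at most $C$. Let $P_B$ be the vector $q_B$ in the first case, and the vector $(\E\ph_B(y))_y$ in the second. In either case, $\|P_B-p\|_1^2\leq C\reg(p,B)$ for all $p$ and $B$. In particular, $\reg(p,B)=0$ forces $P_B=p$. For any other distribution $p'$, we then have
\begin{equation}\label{eqn:two_point}
 \reg(p,B)=0\quad\Longrightarrow\quad\|p-p'\|_1^2\leq C\reg(p',B).
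\end{equation}
With one stage, the law of $(V,R)$ given $y$ does not depend on $B$. Let $a(y,v)$ be the probability that $y$ produces the node $v$, and let $t(y,v)\in[0,1]$ be the mean response when it does (zero if $a(y,v)=0$).

For each $s\in\{0,\dots,\lfloor d/2\rfloor-1\}$, we construct a random pair of distributions. Put $\ell=2^s$ and $n=\ell+1\leq\sqrt{k}$. Draw $y_0,\dots,y_\ell$ uniformly from $\Y$ and $\sigma_0,\dots,\sigma_\ell$ uniformly from $\{1,2\}$, all independently. With $\delta_y$ denoting a point mass, define
\[
 p_s=\frac1n\sum_{i=0}^\ell\delta_{y_i},\qquad p_s'=\frac{\sum_{i=0}^\ell\sigma_i\delta_{y_i}}{\sum_{i=0}^\ell\sigma_i}.
\]
Let $B_s$ equal the mean response under $p_s$ at nodes of positive weight, and zero elsewhere. Then $\reg(p_s,B_s)=0$. We will prove that
\begin{equation}\label{eqn:far}
 \E\|p_s-p_s'\|_1\geq1/16\quad\textnormal{for each }s,
\end{equation}
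and that
\begin{equation}\label{eqn:cheap}
 \sum_s\E\reg(p_s',B_s)\leq1.
\end{equation}
Taking expectations in~\eqref{eqn:two_point}, applying Jensen's inequality, and summing over $s$ then gives $\lfloor d/2\rfloor/256\leq C$.

\subsection{Proof of~\eqref{eqn:far}}

The labels $y_i$ are distinct with probability at least $1-n^2/(2k)\geq1/2$. Let $\chi$ be the fraction of indices with $\sigma_i=2$. When the labels are distinct,
\[
 \|p_s-p_s'\|_1=\frac{2\chi(1-\chi)}{1+\chi}\geq\chi(1-\chi).
\]
The variable $\chi$ is independent of the labels, and $\E[\chi(1-\chi)]=\frac14(1-\frac1n)\geq\frac18$. This proves~\eqref{eqn:far}.

\subsection{Proof of~\eqref{eqn:cheap}}

Fix a node $v$, and write $a_i=a(y_i,v)$, $t_i=t(y_i,v)$, and $A=\sum_ia_i$. If $A=0$, the node contributes nothing. Otherwise, let $b=B_s(v)=\sum_ia_it_i/A$, so that $\sum_ia_i(t_i-b)=0$. The contribution of $v$ to $\reg(p_s',B_s)$ is
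\[
 \frac{\big(\sum_i\sigma_ia_i(t_i-b)\big)^2}{\big(\sum_i\sigma_i\big)\big(\sum_i\sigma_ia_i\big)}\leq\frac{\big(\sum_i(\sigma_i-\frac32)a_i(t_i-b)\big)^2}{nA}.
\]
We have $|t_i-b|\leq(A-a_i)/A\leq1$. Averaging over the $\sigma_i$ therefore bounds the contribution by
\[
 \frac1{4nA}\sum_ia_i^2(t_i-b)^2\leq\frac1{4n}\sum_i\frac{a_i^2(A-a_i)}{A^2}.
\]
Define $\psi(u)=u/(1+u)^2$ and, when $a_0>0$, $U_\ell=(a_1+\dots+a_\ell)/a_0$. By exchangeability of the labels, the expected contribution of $v$ is at most
\begin{equation}\label{eqn:node_contribution}
 \tfrac14\,\E\big[a_0\,\psi(U_\ell)\,\one{a_0>0}\big].
\end{equation}

We now show that these terms telescope as $\ell$ doubles. For $u\geq u'\geq0$,
\begin{align*}
 \frac12\Big(\frac1{1+u}+\frac1{1+u'}\Big)-\frac1{1+u+u'}
 &\geq\frac12\Big(\frac1{1+u'}-\frac1{1+u+u'}\Big)\\
 &\geq\frac{u}{4(1+u)(1+u')}\geq\frac14\max\{\psi(u),\psi(u')\}.
\end{align*}
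The first and last expressions are symmetric in $u$ and $u'$, so the inequality between them holds for all $u,u'\geq0$. Condition on a value $a_0>0$, and set $H(\ell)=\E[1/(1+U_\ell)\mid a_0]\in[0,1]$. Given $a_0$, the variable $U_{2\ell}$ is distributed as the sum of two independent copies of $U_\ell$. Hence
\[
 \tfrac14\,\E[\psi(U_\ell)\mid a_0]\leq H(\ell)-H(2\ell).
\]
Summing over $\ell=1,2,4,\dots$ shows that the sum of~\eqref{eqn:node_contribution} over $s$ is at most $\E[a(y_0,v)]$. Since $\sum_va(y_0,v)=1$, summing over nodes proves~\eqref{eqn:cheap}.

\section{Proof of Theorem~\ref{thm:calls}}\label{app:calls}

Let $G=\lceil16C\rceil$ and $\Gamma=\{1/G,2/G,\dots,1\}$. For each label $y$, build a regressor $B^y$ with values in $\Gamma$, one stage at a time, by rounding the mean response under the point mass $\delta_y$ to a nearest point of $\Gamma$. (Nodes of weight zero receive any value in $\Gamma$.) By Definition~\ref{def:reduction}, fixing a stage does not change the weights or the mean responses at that stage or at earlier ones. Thus $\reg(\delta_y,B^y)\leq G^{-2}$, and the $\ell_1$ error in Definition~\ref{def:ratio} is at most $\sqrt{C}/G\leq1/16$.

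\paragraph{Samplers.} When run with $B^y$, the sampler returns $y$ with probability at least $1/2$. If its internal randomness is fixed, the sampler has at most $G^Q$ possible outputs over all $\Gamma$-valued regressors, since it sees at most $Q$ answers. Averaging over the randomness,
\[
 k/2\leq\sum_yq_{B^y}(y)\leq G^Q.
\]

\paragraph{Evaluators.} By Markov's inequality, $\PP\{\ph_{B^y}(y)\geq1/2\}\geq1/2$ for every $y$. We construct a random regressor $\widetilde{B}$ for the point mass $\delta_0$. Independently for each node, mark it with probability $1/G$ and, if it is marked, give it a uniformly random value in $\Gamma$. Then, one stage at a time, set each unmarked node to its mean response under $\delta_0$ (or to $0$ if it has weight zero). The weight of a node depends only on earlier stages, so it is independent of the node's own mark. Therefore $\E\reg(\delta_0,\widetilde{B})\leq1/G$. The ratio bound and Jensen's inequality give
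\[
 \sum_{y\neq0}\E\,\ph_{\widetilde{B}}(y)\leq\sqrt{C/G}\leq\frac14.
\]
Now fix $y\neq0$, and fix a value of the evaluator's randomness for which $\ph_{B^y}(y)\geq1/2$. This run queries at most $Q$ nodes. With probability at least $G^{-2Q}$, all of them are marked and receive the same values as in $B^y$. On that event, the run with $\widetilde{B}$ is identical to the run with $B^y$. It follows that $\E\,\ph_{\widetilde{B}}(y)\geq G^{-2Q}/4$, and summing over $y\neq0$ gives $k-1\leq G^{2Q}$.

In both cases $G^{2Q}\geq k/2=2^{d-1}$, which is the stated bound.

\end{document}
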